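# A Short Proof of the Viscosity Characterization of the Minimal Ruin Probability under the Sparre Andersen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer whose claims arrive according to a renewal process buys proportional reinsurance to minimize its finite-time ruin probability. Tian and Bai characterized the value function of this problem as the unique constrained viscosity solution of a Hamilton-Jacobi-Bellman equation. We give a short, self-contained proof of this theorem, including the comparison principle. Continuity of the value function comes from one chain of inequalities, and dynamic programming is needed only at deterministic times. The domain is a truncated convex cone, so a single translation handles the interior and the whole constrained boundary in the comparison argument. The same translation controls the integral term.

**Keywords:** Sparre Andersen model, Ruin probability, Proportional reinsurance, Constrained viscosity solution, Comparison principle.

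**2020 Mathematics Subject Classification:** 49L25, 93E20, 91G05

## 1 Introduction

This paper concerns an insurer who wants to make ruin before a fixed date as unlikely as possible. For compound Poisson claims, the dynamic control of the ruin probability is a classical subject. Hipp and Plum [7] treated investment, and Schmidli [11] treated investment together with reinsurance.

In the Sparre Andersen model the claim times form a renewal process, and the surplus alone is not Markovian. The Markov property is restored by recording the time since the last claim; see Rolski et al. [10]. Bai, Ma and Xing [2] used this to study dividends and investment by dynamic programming. Tian, Bai and Guo [14] and Miao [9] studied singular dividends in the same way.

The resulting Hamilton-Jacobi-Bellman (HJB) equations are understood in the viscosity sense of Crandall and Lions [5]; see also [4]. Boundary values are known on only part of the boundary, which calls for the constrained solutions of Soner [12]. For proportional reinsurance, Tian and Bai [13, Theorems 4.4 and 5.1] showed that the maximal survival probability is a constrained viscosity solution, and that a comparison principle makes it the only one. We reprove both statements, as Theorems 4.3 and 5.1 below. Each of the three stages of their argument becomes simpler.

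*Continuity.* In [13] the three variables are treated separately, and parts of the proof are referred to [2] and [14]. We use the fact that the initial age affects only the law of the first claim time, and does so continuously in total variation. One chain of inequalities then gives joint continuity.

*The viscosity property.* In [13] this rests on a dynamic programming principle (DPP) for stopping times, whose proof is referred to [2], followed by exit times and two modifications of the test function. We need the DPP only at a deterministic time, where its proof takes a few lines. A first-order expansion then gives both viscosity inequalities.

*Comparison.* The proof in [13] has four auxiliary parameters. It builds a singular strict supersolution and doubles the variables twice, once for an interior maximum and once for a boundary maximum. The second case uses an inward vector field and a localization, following Benth et al. [3]. We observe that the constrained faces bound a convex cone, so a translation by the fixed vector $(2,1,1)$ moves all of them inward. This leaves one case and two parameters. The translation also increases the surplus, which settles the integral term once the subsolution is replaced by its positive part.

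The individual tools are known. Shifting the penalty inward is Soner's idea [12], and a related use of dilations appears, for example, in Tu and Zhang [15]. Perturbing linearly in time and taking the maximum of two subsolutions are standard [4, 5]. Restarting the clock and waiting through a claim-free interval come from [2, Propositions 3.3 and 3.4]. Total variation estimates for the first waiting time are familiar in renewal theory. Rounding the surplus down in the DPP follows Azcue and Muler [1], and describing a strategy by its claim-free path is usual for piecewise deterministic processes [6, 9]. Our contribution is to combine these tools into a short and complete proof.

Section 2 sets up the model. Section 3 proves continuity of the value function. Section 4 contains the DPP and the viscosity property, and Section 5 proves comparison and uniqueness. Section 6 comments on the hypotheses.

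## 2 Model and Assumption

Fix a horizon $T>0$, a premium rate $p>0$ and a reinsurance loading $\eta>0$. The claim sizes are nonnegative with distribution function $G$. The times between claims have survival function $\bar F(t)=\exp\{-\int_0^t\lambda(r)\,dr\}$. The following assumption holds throughout.

**Assumption 2.1.** *The function $G$ is continuous on $[0,\infty)$. The intensity $\lambda$ is positive and continuous on $[0,T]$.*

Continuity of $\lambda$ is not listed in [13, Assumption 2.1], but the proofs of both theorems there use it. Section 6 shows that the characterization is false without it. Only ages up to $T$ will matter, so we set $\lambda(t)=\lambda(T)$ for $t>T$ and write $\Lambda=\max\lambda$.

A state $z=(s,x,w)$ consists of the date $s$, the surplus $x$ and the age $w$, which is the time since the last claim. Put
$$
\mathscr C=\{(s,x,w):x\ge0,\ 0\le w\le s\},\qquad \widehat D=\{z\in\mathscr C:s\le T\}.
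$$
The set $\mathscr C$ is a closed convex cone.

We measure time from the initial date and work on the canonical space of claim times and sizes $(\sigma_i,U_i)_{i\ge1}$. Under $\mathbb P_w$ the first claim time $\sigma_1$ has density
$$
f_w(t)=\lambda(w+t)\exp\Big\{-\int_w^{w+t}\lambda(r)\,dr\Big\}.
$$
The later waiting times have survival function $\bar F$, the sizes have law $G$, and all these variables are independent. Since $f_w>0$, the measures $\mathbb P_w$ have the same null sets. Let $W_t$ be the age at time $t$, with $W_0=w$. By the renewal property, given the claims in $[0,h]$, the later claims, timed from $h$, have law $\mathbb P_{W_h}$.

A strategy $\pi$ specifies the retained fraction $\pi_t\in[0,1]$ of a claim at time $t$. It is *admissible*, written $\pi\in\mathcal U$, if it is predictable and its paths are almost surely càdlàg. Predictability means that $\pi_t$ is a Borel function of $t$ and of the claims strictly before $t$; see Jacod [8]. The surplus is
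$$
X_t=x+\int_0^t p[(1+\eta)\pi_r-\eta]\,dr-\sum_{\sigma_i\le t}\pi_{\sigma_i}U_i .
$$
Let $S_h$ be the event that $X_t\ge0$ for all $t\le h$. For $z\in\widehat D$, the survival probability and the value function are
$$
J(z;\pi)=\mathbb P_w(S_{T-s}),\qquad V(z)=\sup_{\pi\in\mathcal U}J(z;\pi).
$$

Two operations at a deterministic time $h\in(0,T-s]$ preserve admissibility.

* *Freezing.* Fix the claims in $[0,h]$ and view $\pi_{h+\cdot}$ as a function of the later claims. By Fubini's theorem, this is an admissible strategy for almost every fixed history.
* *Switching.* Follow an admissible strategy on $[0,h)$, and at time $h$ start one of finitely many others, chosen according to the claims in $[0,h]$. Almost surely no claim occurs at $h$, so the choice can be made predictably.

In both cases let $\pi$ be the whole strategy and $\pi'$ its history-dependent continuation from time $h$. The renewal property gives
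$$
J(z;\pi)=\mathbb E_w\big[J(s+h,X_h,W_h;\pi');\,S_h\big]. \tag{2.1}
$$

In [13] the filtration is augmented and also contains the history before the date $s$. This gives the same $V$, because augmentation changes predictable processes only on null sets and the earlier history can be frozen.

The strategy $\pi\equiv0$ shows that $V=1$ when $x\ge\eta p(T-s)$. The equation is therefore posed on the tetrahedron $D$, with boundary data on its face $\Gamma$:
$$
D=\{z\in\mathscr C:x\le\eta p(T-s)\},\qquad \Gamma=\{z\in\mathscr C:x=\eta p(T-s)\}.
$$
All points of $D$ with $s=T$ lie on $\Gamma$. As in [13], we write $\mathscr D^*=D\setminus\Gamma$ and $\mathscr D=\operatorname{int}D=\mathscr D^*\cap\operatorname{int}\mathscr C$.

## 3 Basic Properties of the Value Function

Define
$$
\rho(h)=\sup\big\{\|f_w-f_{w'}\|_{L^1}:w,w'\in[0,T],\ |w-w'|\le h\big\}.
$$
By Scheffé's lemma, $w\mapsto f_w$ is continuous from $[0,T]$ to $L^1$. It is therefore uniformly continuous, and $\rho(h)\to0$ as $h\downarrow0$.

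**Proposition 3.1.**

(1) *On $\widehat D$, the functions $J(\cdot\,;\pi)$ and $V$ are nondecreasing in $s$ and in $x$. They change by at most $\rho(h)$ when $w$ changes by at most $h$.*

(2) *$V(z)\ge e^{-\Lambda(T-s)}$, and $V$ is uniformly continuous on $\widehat D$.*

**Proof.** (1) For fixed $\pi$, the event $S_{T-s}$ increases with $s$ and $x$ and does not depend on $w$. The measures $\mathbb P_w$ and $\mathbb P_{w'}$ differ only in the law of the first waiting time, so their values on any event differ by at most $\|f_w-f_{w'}\|_{L^1}$. Taking the supremum over $\pi$ gives the statements for $V$.

(2) With retention $1$, the surplus grows at rate $p$ until the first claim. An interval $[0,h]$ is claim-free with probability at least $e^{-\Lambda h}\ge1-\Lambda h$. Taking $h=T-s$ gives the lower bound.

For $0<h\le T-s$, use retention $1$ until $h$ and then switch to an arbitrary strategy. By (2.1) and part (1),
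$$
V(s,x,w)\ \ge\ e^{-\Lambda h}V(s+h,x+ph,w+h)\ \ge\ V(s+h,x+ph,w)-\Lambda h-\rho(h).
$$
Monotonicity now gives
$$
0\le V(s',x',w)-V(s,x,w)\le\Lambda h+\rho(h) \tag{3.1}
$$
whenever $s\le s'\le\min(s+h,T)$ and $x\le x'\le x+ph$. This also holds for $h>T-s$, since then $V(s,x,w)\ge1-\Lambda h$.

Given two points of $\widehat D$, compare each with their coordinatewise minimum, which lies in $\widehat D$. Part (1) and (3.1) yield uniform continuity. ∎

## 4 The Hamilton-Jacobi-Bellman equation

**Theorem 4.1 (Dynamic programming principle).** *For $z\in\widehat D$ and $0<h\le T-s$,*
$$
V(z)=\sup_{\pi\in\mathcal U}R_h(\pi),\qquad\text{where}\quad R_h(\pi)=\mathbb E_w\big[V(s+h,X_h,W_h);\,S_h\big].
$$

**Proof.** Freezing and (2.1) give $J(z;\pi)\le R_h(\pi)$.

Conversely, fix $\pi$ and $\delta>0$. On $S_h$, round $X_h$ and $W_h$ down to multiples of $\delta$. Only finitely many rounded states occur, because $0\le X_h\le x+ph$ and $0\le W_h\le s+h$. At time $h$, switch to a strategy that is $\delta$-optimal for the rounded state. By Proposition 3.1(1), its survival probability from the true state is at least the value at the rounded state minus $\delta+\rho(\delta)$. Apply (2.1) and let $\delta\downarrow0$. Uniform continuity of $V$ gives $V(z)\ge R_h(\pi)$. ∎

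For $q\in[0,1]$, $u\in C(D)$ and $\varphi\in C^1(D)$, put
$$
b(q)=\big(1,\ p[(1+\eta)q-\eta],\ 1\big),\qquad K_qu(z)=\int_{\{y:\,qy\le x\}}u(s,x-qy,0)\,dG(y),
$$
$$
\mathscr L[u,\varphi](z)=\sup_{q\in[0,1]}\Big\{b(q)\cdot\nabla\varphi(z)+\lambda(w)\big[K_qu(z)-u(z)\big]\Big\}.
$$
The integral $K_q$ is written $\int_0^{x/q}$ in [13]. For $q=0$ it runs over all claim sizes, since a fully reinsured claim cannot cause ruin. The HJB equation is
$$
\mathscr L[V,V]=0\ \text{ in }\mathscr D,\qquad V=1\ \text{ on }\Gamma. \tag{4.1}
$$

**Definition 4.2.** Let $u\in C(D)$.

(a) The function $u$ is a *viscosity subsolution* of (4.1) on $\mathscr D^*$ if $u\le1$ on $\Gamma$, and $\mathscr L[u,\varphi](z)\ge0$ whenever $\varphi\in C^1(D)$ and $u-\varphi$ attains its maximum over $D$ at $z\in\mathscr D^*$.

(b) It is a *viscosity supersolution* on $\mathscr D$ if $u\ge1$ on $\Gamma$, and $\mathscr L[u,\varphi](z)\le0$ whenever $\varphi\in C^1(D)$ and $u-\varphi$ attains its minimum over $D$ at $z\in\mathscr D$.

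(c) It is a *constrained viscosity solution* if both (a) and (b) hold.

Tian and Bai also use a version with $\mathscr L[\varphi,\varphi](z)$ in place of $\mathscr L[u,\varphi](z)$, for test functions that touch $u$ at $z$. The two versions are equivalent. Indeed, if $\varphi\ge u$ with equality at $z$, then $\mathscr L[u,\varphi](z)\le\mathscr L[\varphi,\varphi](z)$. For the converse, use a cutoff to glue $\varphi$ near $z$ to a polynomial lying between $u$ and $u+\delta$. This gives a test function $\psi$ with $u\le\psi\le u+\delta$ and $\mathscr L[\psi,\psi](z)\le\mathscr L[u,\varphi](z)+\Lambda\delta$. The argument for supersolutions is symmetric.

**Theorem 4.3.** *$V$ is a constrained viscosity solution of (4.1).*

**Proof.** We know that $V$ is continuous and equals $1$ on $\Gamma$. Fix $z=(s,x,w)\in\mathscr D^*$. Write $\ell=\lambda(w)$ and $c=(1+\eta)p$, so that $c$ bounds the absolute value of the drift of $X$.

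Extend $V$ by zero to negative surplus. The extension is upper semicontinuous and nondecreasing in the surplus. Put
$$
k(q,a)=\int V(s,a-qy,0)\,dG(y),\qquad\text{so that}\quad k(q,x)=K_qV(z).
$$
By Fatou's lemma, $k$ is jointly upper semicontinuous. If $x>0$, then $k(q,\cdot)$ is continuous at $x$, because $\{y:qy=x\}$ is $G$-null.

For $\pi\in\mathcal U$, let $q(t)$ be the value of $\pi_t$ when no claim has occurred before $t$. This is a deterministic function. Set $z_h=z+\int_0^hb(q(t))\,dt$. There are three possibilities on $[0,h]$, with the following estimates as $h\downarrow0$.

* No claim occurs. This has probability $1-\ell h+o(h)$, and the final state is $z_h$.
* Exactly one claim occurs, at time $t$ and of size $y$. This has law $f_w(t)\bar F(h-t)\,dt\,dG(y)=(\ell+o(1))\,dt\,dG(y)$. Then $W_h\le h$. The surplus is within $ch$ of $x$ on $[0,t)$, and within $ch$ of $x-q(t)y$ on $[t,h]$.
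* Two or more claims occur. This has probability at most $(\Lambda h)^2$.

By monotonicity and uniform continuity of $V$ on $\widehat D$, we obtain, uniformly in $\pi$,
$$
R_h(\pi)\le(1-\ell h)V(z_h)+\ell\int_0^hk(q(t),x+ch)\,dt+o(h). \tag{4.2}
$$
If $\pi\equiv q$ and $ch\le x$, then $S_h$ holds in the first case, and also in the second when $qy\le x-ch$. For this strategy, therefore,
$$
R_h(\pi)\ge(1-\ell h)V(z_h)+\ell h\,k(q,x-ch)+o(h). \tag{4.3}
$$
Finally, let $\varphi\in C^1(D)$, normalized so that $\varphi(z)=V(z)$. Uniformly over strategies with $z_h\in D$,
$$
(1-\ell h)\varphi(z_h)=V(z)+\int_0^h\big[b(q(t))\cdot\nabla\varphi(z)-\ell V(z)\big]\,dt+o(h). \tag{4.4}
$$

*Supersolution.* Let $z\in\mathscr D$ and $\varphi\le V$, and take $\pi\equiv q$. Theorem 4.1 gives $V(z)\ge R_h(\pi)$. Insert (4.3) and (4.4), divide by $h$, and let $h\downarrow0$. The result is
$$
b(q)\cdot\nabla\varphi(z)+\ell\,[k(q,x)-V(z)]\le0 .
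$$
This holds for every $q$, so $\mathscr L[V,\varphi](z)\le0$.

*Subsolution.* Let $z\in\mathscr D^*$ and $\varphi\ge V$. For each small $h$, Theorem 4.1 provides $\pi$ with $R_h(\pi)\ge V(z)-h^2$. Since $V(z)>0$, (4.2) forces $V(z_h)>0$ for small $h$. The surplus coordinate of $z_h$ is thus nonnegative, so $z_h\in\mathscr C$. As $z\notin\Gamma$, we have $z_h\in D$ for small $h$.

Now (4.2) and (4.4) show that some $q_h\in[0,1]$ satisfies
$$
b(q_h)\cdot\nabla\varphi(z)+\ell\,[k(q_h,x+ch)-V(z)]\ge o(1).
$$
Let $h\downarrow0$ along a sequence on which $q_h$ converges. Upper semicontinuity of $k$ gives $\mathscr L[V,\varphi](z)\ge0$. ∎

## 5 Uniqueness

The comparison principle is purely analytic and uses none of the preceding results about $V$.

**Theorem 5.1.** *If $u$ is a viscosity subsolution of (4.1) on $\mathscr D^*$ and $v$ is a viscosity supersolution on $\mathscr D$, then $u\le v$ on $D$.*

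**Proof.** *Step 1: we may assume $u\ge0$.* It suffices to show that $u^+=\max(u,0)$ is a subsolution. Clearly $u^+\le1$ on $\Gamma$. Let $u^+-\varphi$ attain its maximum at $z\in\mathscr D^*$.

If $u(z)\ge0$, then $u-\varphi$ also attains its maximum at $z$, and $\mathscr L[u^+,\varphi](z)\ge\mathscr L[u,\varphi](z)\ge0$. If $u(z)<0$, then $\varphi$ attains its minimum at $z$. Since $b(1)=(1,p,1)\in\mathscr C$, the point $z+tb(1)$ lies in $D$ for small $t>0$. Hence $b(1)\cdot\nabla\varphi(z)\ge0$, and the choice $q=1$ gives $\mathscr L[u^+,\varphi](z)\ge0$.

*Step 2: translation into the cone.* Suppose that $u>v$ somewhere. Then for some $\theta>0$,
$$
M:=\max_{z\in D}\big[u(z)-v(z)-\theta(T-s)\big]>0 .
$$
A maximizer $z^*$ does not lie on $\Gamma$, where $u\le v$. Let $\gamma=(2,1,1)\in\operatorname{int}\mathscr C$. For $\varepsilon>0$, let $z=(s,x,w)$ and $z'=(s',x',w')$ maximize
$$
\Phi(z,z')=u(z)-v(z')-\theta(T-s)-\frac{|z+\varepsilon\gamma-z'|^2}{2\varepsilon^3}
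$$
over $D\times D$. All error terms below refer to $\varepsilon\downarrow0$ and are uniform in $q$.

For small $\varepsilon$ we have $z^*+\varepsilon\gamma\in D$, so $\Phi(z,z')\ge\Phi(z^*,z^*+\varepsilon\gamma)=M+o(1)$. Since $u$ and $v$ are bounded, this gives
$$
z'=z+\varepsilon\gamma+O(\varepsilon^{3/2}),\qquad u(z)-v(z')\ge M+\theta(T-s)+o(1). \tag{5.1}
$$
By the first relation, $z'-z\in\operatorname{int}\mathscr C$ for small $\varepsilon$. Hence $s'>s$, $x'>x$ and $z'\in\operatorname{int}\mathscr C$. Neither point lies on $\Gamma$ for small $\varepsilon$, since otherwise uniform continuity would give $u(z)-v(z')\le o(1)$. Thus $z\in\mathscr D^*$ and $z'\in\mathscr D$.

*Step 3: the contradiction.* Put $\xi=(z+\varepsilon\gamma-z')/\varepsilon^3$. Holding each argument of $\Phi$ fixed in turn, we obtain from Definition 4.2
$$
\sup_q\big\{b(q)\cdot\xi+\lambda(w)[K_qu(z)-u(z)]\big\}\ge\theta,
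$$
$$
\sup_q\big\{b(q)\cdot\xi+\lambda(w')[K_qv(z')-v(z')]\big\}\le0 .
$$
Subtracting, and using $\lambda(w')=\lambda(w)+o(1)$, we get
$$
\theta\le\lambda(w)\sup_q\big\{K_qu(z)-K_qv(z')-[u(z)-v(z')]\big\}+o(1). \tag{5.2}
$$
Because $x'>x$, the range of integration in $K_qu(z')$ contains the range in $K_qu(z)$. As $u$ is nonnegative and uniformly continuous, $K_qu(z)\le K_qu(z')+o(1)$. By the definition of $M$ and (5.1),
$$
\begin{aligned}
K_qu(z)-K_qv(z')&\le K_q(u-v)(z')+o(1)\\
&\le M+\theta(T-s')+o(1)\ \le\ u(z)-v(z')+o(1).
\end{aligned}
$$
So (5.2) reads $\theta\le o(1)$, a contradiction. ∎

**Theorem 5.2.** *The value function $V$ is the unique constrained viscosity solution of (4.1).*

**Proof.** By Theorem 4.3, $V$ is a solution. If $u$ is another, Theorem 5.1 gives $u\le V$ and $V\le u$. ∎

## 6 Concluding Remark

Continuity of $G$ was used only for the supersolution property in Theorem 4.3. Proposition 3.1 and Theorems 4.1 and 5.1 hold for every claim size distribution. We have not proved the DPP for general stopping times stated in [13], since the characterization does not need it.

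Continuity of $\lambda$ cannot simply be deleted from Assumption 2.1. To see this, take $\lambda\equiv1$ and exponential claim sizes. Then $V$ is independent of $w$, and it is Lipschitz by (3.1). It is not constant, because the constant $1$ fails the subsolution test at the origin with $\varphi=1+x/(2p)$. By monotonicity and Rademacher's theorem, $V$ is differentiable at some $z_0=(s_0,x_0,w_0)\in\mathscr D$ with $\alpha:=b(1)\cdot\nabla V(z_0)>0$. As at any point of differentiability, some $C^1$ function $\varphi$ touches $V$ from below at $z_0$.

Now change the single value $\lambda(w_0)$ to $\alpha/2$. This alters neither the claim process nor $V$. But the choice $q=1$ gives $\mathscr L[V,\varphi](z_0)\ge\alpha-\alpha/2>0$, so $V$ is not a supersolution of the new equation.
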